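# ASPLUND DECOMPOSITION BY COMPACTNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Asplund's decomposition theorem as stated by Borwein and Wiersma: a single valued maximal monotone operator on $\mathbb{R}^n$ whose domain has nonempty interior is the sum of the gradient of a convex function and an acyclic monotone operator, and the function may be taken $M$-Lipschitz if the operator is bounded by $M$. The convex part is found by maximizing one linear functional over a compact set defined by linear inequalities. Neither Asplund's monotone convergence theorem nor the theory of cyclic monotonicity is needed. A variant treats multivalued maximal monotone operators on Banach spaces, under the same assumption on the domain.

**Key words.** monotone operators, Asplund decomposition, acyclic operators, subgradient inequalities, compactness

**AMS subject classifications.** 47H05, 47H04, 52A41

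## 1. Introduction

Throughout, $X$ is a real Banach space and $B$ is the closed unit ball of its dual $X^*$. Our main concern is the Euclidean case $X=X^*=\mathbb{R}^n$. We write $\operatorname{dom}T$, $\operatorname{ran}T$, and $\operatorname{gr}T$ for the domain, range, and graph of $T:X\rightrightarrows X^*$. The operator $T$ is *monotone* if

$$\langle x^*-y^*,x-y\rangle\ge 0\qquad\text{for all }(x,x^*),(y,y^*)\in\operatorname{gr}T,$$

and *maximal monotone* if, in addition, no monotone operator has a strictly larger graph. A single arrow indicates a single valued mapping. Sums of monotone operators are monotone, as is the *subdifferential*

$$\partial g(x)=\{x^*\in X^*\mid g(x)+\langle x^*,y-x\rangle\le g(y)\text{ for all }y\in X\}$$

of a proper lower semicontinuous convex function $g$.

A monotone mapping $A:D\subset X\to X^*$ is *acyclic* with respect to $D$ if, whenever $A=\partial g+R$ on $D$ with $g$ as above and $R$ monotone, $\partial g$ is constant on $D$. A theorem going back to Asplund [2] splits a single valued maximal monotone operator whose domain has nonempty interior into a subdifferential and an acyclic remainder. Modern treatments are due to Borwein [4] and to Borwein and Wiersma [5, Theorem 13]; we follow [5] for the statement and its history. Bauschke, Wang, and Yao [3] study such decompositions for linear relations. More recently, Lee, Ryu, and Yun [7] have used them in accelerated algorithms, and Shugart [10] has used them to show that a sum of acyclic operators need not be acyclic. Both of the last two papers quote the existence theorem from [2].

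The only earlier proof known to us is the one presented in [5, section 4]. It orders operators by cyclic monotonicity of their differences. Local boundedness of monotone operators and a Cauchy estimate give a convergence theorem for increasing nets. Zorn's lemma then yields a maximal cyclically monotone component, which Rockafellar's theorem [8] turns into a subdifferential. The Lipschitz assertion calls for the Debrunner–Flor theorem [6] and for range-preserving versions of both the convergence theorem and Rockafellar's theorem.

We instead take as unknowns both the *values* and the *slopes* of the convex part. The requirements on them are linear inequalities, and two lines of estimates show that the solution set is compact. Maximizing a weighted sum of the values gives the decomposition, and the same estimates give the Lipschitz bound. Of the tools just listed, the proof in $\mathbb{R}^n$ keeps only a special case of the Debrunner–Flor theorem, which we prove. It quotes just two results: Tychonoff's theorem that a product of compact spaces is compact, and the fact that a convex function on $\mathbb{R}^n$ with a unique subgradient at a point is differentiable there [9, Theorem 25.1]. The latter serves only to write $\nabla f$ for $\partial f$.

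Several ingredients are borrowed. The plan of removing a convex part that cannot be enlarged is Asplund's, and we use maximality of $T$ just as in [5]. Estimate (2.5) is a form of the $3^-$-monotonicity inequality in [5], where it is also used to bound slopes. Describing a convex function by linear inequalities among values and slopes is familiar from Afriat [1] and from convex interpolation [11]. The supremum (3.1) is of the kind used in [8], and a positively weighted sum is the standard way to find a Pareto optimum. The density argument that ends the proof of acyclicity also appears in [3, Theorem 3.2]. Our contribution is the observation that, in these unknowns, compactness replaces both the convergence theorem and the integration step.

The compact set is described in section 2, and the theorem is proved in section 3. Section 4, on which that proof does not depend, adapts the argument to multivalued operators on Banach spaces.

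## 2. Convex components

In this section $T:D\subset\mathbb{R}^n\to\mathbb{R}^n$ is monotone and $0\in\operatorname{int}D$. Let $K$ be the set of pairs of functions $u:D\to\mathbb{R}$, $p:D\to\mathbb{R}^n$ such that, for all $x,y\in D$,

$$u(0)=0,\qquad p(0)=T(0),\tag{2.1}$$

$$u(x)+\langle p(x),y-x\rangle\le u(y),\tag{2.2}$$

$$\langle p(x)-p(y),x-y\rangle\le\langle T(x)-T(y),x-y\rangle.\tag{2.3}$$

Here (2.2) is the subgradient inequality, and (2.3) says that $T-p$ is monotone. We assume no regularity of $u$ or $p$, and no convexity of $D$.

**LEMMA 1** (compactness). *The set $K$ is nonempty and compact in the topology of pointwise convergence. For $(u,p)\in K$ and $x,y\in D$,*

$$\langle T(0),x\rangle\le u(x)\le\langle p(x),x\rangle\le\langle T(x),x\rangle,\tag{2.4}$$

$$\langle p(x),y\rangle\le\langle T(y),y\rangle+\langle T(x)-T(0),x\rangle.\tag{2.5}$$

*Proof.* The pair $u=\langle T(0),\cdot\rangle$, $p\equiv T(0)$ belongs to $K$. In view of (2.1), the three inequalities in (2.4) are, in order, (2.2) at the pair of points $(0,x)$, (2.2) at $(x,0)$, and (2.3) at $(x,0)$. For (2.5), write (2.2) as

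$$\langle p(x),y\rangle\le u(y)+\langle p(x),x\rangle-u(x)$$

and apply (2.4) to each term on the right.

Fix $x\in D$. Then (2.4) bounds $u(x)$. Taking $y=\pm\varepsilon e_i\in D$ in (2.5), with $e_i$ the coordinate vectors and $\varepsilon>0$ small, bounds $p(x)$. These bounds do not depend on $(u,p)$, so $K$ lies in a product, indexed by $D$, of compact subsets of $\mathbb{R}\times\mathbb{R}^n$. The conditions (2.1)–(2.3) are preserved by pointwise limits, so $K$ is closed, and hence compact by Tychonoff's theorem. $\square$

For the Lipschitz assertion we also need the following classical consequence of [6]. We include a proof, based on the usual averaging of the monotonicity inequalities. The weak$^*$ compactness of $B$ used here is the Banach–Alaoglu theorem; in $\mathbb{R}^n$ it is ordinary compactness.

**FACT 1** (full domain [6]). *If $S:X\rightrightarrows X^*$ is maximal monotone and $\operatorname{ran}S\subset MB$, then $\operatorname{dom}S=X$.*

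*Proof.* Fix $z\in X$. By maximality, it suffices to find $v\in MB$ with $\langle x^*-v,z-x\rangle\le0$ for all $(x,x^*)\in\operatorname{gr}S$. By weak$^*$ compactness, we need only do so for finitely many $(x_i,x_i^*)\in\operatorname{gr}S$.

Put $\ell_i(v):=\langle x_i^*-v,z-x_i\rangle$. Let $v$ minimize $\sum_i\max\{\ell_i,0\}^2$ over $MB$, and set $\lambda_i:=\max\{\ell_i(v),0\}$. Suppose that $s:=\sum_i\lambda_i>0$, and let $w:=s^{-1}\sum_i\lambda_ix_i^*\in MB$. The derivative of the minimized function at $v$ in the direction $w-v$ is nonnegative, so

$$0<\sum_i\lambda_i\ell_i(v)\le\sum_i\lambda_i\ell_i(w)=-\frac1{2s}\sum_{i,j}\lambda_i\lambda_j\langle x_i^*-x_j^*,x_i-x_j\rangle\le0.$$

This contradiction shows that $\ell_i(v)\le0$ for every $i$. $\square$

## 3. The decomposition

We can now prove both parts of [5, Theorem 13].

**THEOREM 2** (Asplund decomposition [2, 4, 5]). *Let $T:\operatorname{dom}T\subset\mathbb{R}^n\to\mathbb{R}^n$ be single valued and maximal monotone, with $\operatorname{int}\operatorname{dom}T\ne\emptyset$.*

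(i) *There are a proper lower semicontinuous convex function $f$, differentiable on $\operatorname{dom}T$, and a monotone mapping $A$, acyclic with respect to $\operatorname{dom}T$, such that*

$$T=\nabla f+A.$$

(ii) *If $\operatorname{ran}T\subset MB$, then $f$ can be chosen $M$-Lipschitz on $\mathbb{R}^n$.*

*Proof.* (i) After a translation of the variable, $0$ is interior to $D:=\operatorname{dom}T$. Let $(x_k)$ be a dense sequence in $D$. By (2.4) there are weights $c_k>0$ such that $c_k|u(x_k)|\le2^{-k}$ for all $(u,p)\in K$. The series

$$\Phi(u,p):=\sum_{k=1}^\infty c_k\,u(x_k)$$

converges uniformly on $K$, so $\Phi$ is continuous. By Lemma 1, it has a maximizer $(u,p)\in K$. Define $A:=T-p$ on $D$, and

$$f(z):=\sup_{x\in D}\{u(x)+\langle p(x),z-x\rangle\},\qquad z\in\mathbb{R}^n.\tag{3.1}$$

The function $f$ is lower semicontinuous and convex. By (2.2) it equals $u$ on $D$, so it is proper and $p(x)\in\partial f(x)$ for $x\in D$. By (2.3), $A$ is monotone. Thus $\partial f+A$ is a monotone extension of $T$, and maximality gives $T=\partial f+A$. Since $T$ is single valued, $\partial f(x)=\{p(x)\}$ for $x\in D$; that is, $p=\nabla f$ on $D$.

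For acyclicity, suppose that $A=\partial g+R$ on $D$, with $g$ proper, lower semicontinuous, and convex and $R$ monotone. Since $A$ is single valued, $\partial g(x)$ is a singleton $\{q(x)\}$ for each $x\in D$. Subtracting $g(0)+\langle q(0),\cdot\rangle$ from $g$ and adding $q(0)$ to $R$, we may assume that $g(0)=0$ and $q(0)=0$. Then $g\ge0$ on $\mathbb{R}^n$.

The pair $(u+g|_D,\,p+q)$ belongs to $K$. Indeed, (2.1) is clear, (2.2) follows by adding the subgradient inequality for $g$, and (2.3) holds because $T-p-q=R$ on $D$. Since $(u,p)$ maximizes $\Phi$, we get

$$\sum_{k=1}^\infty c_k\,g(x_k)\le0,$$

so $g(x_k)=0$ for every $k$. The set $\{g\le0\}$ is closed, and therefore contains $D$. Every $x\in D$ thus minimizes $g$, which gives $q(x)=0$. Hence $A$ is acyclic.

(ii) By Fact 1, $D=\mathbb{R}^n$. Taking $y=tp(x)$ with $t>0$ in (2.5) gives

$$t\|p(x)\|^2\le tM\|p(x)\|+\langle T(x)-T(0),x\rangle.$$

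Dividing by $t$ and letting $t\to\infty$, we find $\|p(x)\|\le M$. So $f$ is a supremum of $M$-Lipschitz functions and is finite at $0$. It is therefore $M$-Lipschitz. $\square$

## 4. Multivalued operators

Two changes carry the argument to multivalued operators on Banach spaces. The unknowns are indexed by the graph instead of the domain. Also, since there may be no dense sequence, we use Zorn's lemma to choose $u$ maximal in the pointwise order. For a multivalued remainder we express acyclicity, as in [7, Definition 2.1], by requiring $g$ to be affine on the domain; we do not require $\partial g$ to be single valued there.

**THEOREM 3** (multivalued decomposition). *Let $T:X\rightrightarrows X^*$ be maximal monotone, with $\operatorname{int}\operatorname{dom}T\neq\emptyset$. Then $T=\partial f+A$, where $f$ is proper, lower semicontinuous, and convex, $A$ is monotone with $\operatorname{dom}A=\operatorname{dom}T$, and the following hold.*

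(i) *If $A=\partial g+R$ on $\operatorname{dom}T$, with $g$ proper, lower semicontinuous, and convex and $R$ monotone, then $g$ agrees on $\operatorname{dom}T$ with a continuous affine function. If $T$ is single valued, then so is $A$, and $\partial g$ is constant on $\operatorname{dom}T$.*

(ii) *If $\operatorname{ran}T\subset MB$, then $f$ is $M$-Lipschitz.*

*Proof.* Assume that $0\in\operatorname{int}\operatorname{dom}T$, and fix $o=(0,x_0^*)\in G:=\operatorname{gr}T$. We write $\gamma=(x,x^*)$ and $\eta=(y,y^*)$ for points of $G$. Let $K$ now consist of the pairs $u:G\to\mathbb{R}$, $p:G\to X^*$ with $u(o)=0$, $p(o)=x_0^*$, and

$$u(\gamma)+\langle p(\gamma),y-x\rangle\le u(\eta),\qquad\langle p(\gamma)-p(\eta),x-y\rangle\le\langle x^*-y^*,x-y\rangle\tag{4.1}$$

for all $\gamma,\eta\in G$. It contains the pair $u(\gamma)=\langle x_0^*,x\rangle$, $p\equiv x_0^*$. The substitutions made in Lemma 1, with $o$ in place of $0$, give

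$$\langle x_0^*,x\rangle\le u(\gamma)\le\langle x^*,x\rangle,\qquad\langle p(\gamma),y\rangle\le\langle y^*,y\rangle+\langle x^*-x_0^*,x\rangle.\tag{4.2}$$

Fix $\gamma$. Since $y$ ranges over a neighborhood of $0$, the functionals $p(\gamma)$ with $(u,p)\in K$ are pointwise bounded on $X$. By the uniform boundedness principle they lie in a closed ball, which is weak$^*$ compact. The conditions defining $K$ are closed, so $K$ is compact in $(\mathbb{R}\times(X^*,\text{weak}^*))^G$.

The set $U\subset\mathbb{R}^G$ of first components of members of $K$ is therefore compact. As $u$ runs through a chain in $U$ for the pointwise order, the closed sets $\{u'\in U\mid u'\ge u\}$ have the finite intersection property, so the chain has an upper bound. Choose $(u,p)\in K$ with $u$ maximal in $U$, and put

$$f(z):=\sup_{\gamma\in G}\{u(\gamma)+\langle p(\gamma),z-x\rangle\},\qquad\operatorname{gr}A:=\{(x,x^*-p(\gamma))\mid\gamma\in G\}.$$

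By (4.1), $f(x)=u(\gamma)$, $p(\gamma)\in\partial f(x)$, and $A$ is monotone. So $\partial f+A$ is a monotone extension of $T$, and equals $T$.

(i) For each $\gamma$, choose $q(\gamma)\in\partial g(x)$ with $x^*-p(\gamma)-q(\gamma)\in R(x)$. Subtracting $g(0)+\langle q(o),\cdot\rangle$ from $g$, and adjusting $q$ and $R$ accordingly, we may assume that $g(0)=0$ and $q(o)=0$, so that $g\ge0$. As in Theorem 2, the pair $\gamma\mapsto(u(\gamma)+g(x),\,p(\gamma)+q(\gamma))$ belongs to $K$. Maximality of $u$ forces $g=0$ on $\operatorname{dom}T$. If $T$ is single valued, then so is $A$ by construction. In that case, for $x\in\operatorname{dom}T$, the set $\partial g(x)$ is a singleton, and it contains $0$ because $x$ minimizes $g$.

(ii) By Fact 1 and (4.2), $\langle p(\gamma),y\rangle\le M\|y\|+\langle x^*-x_0^*,x\rangle$ for all $y\in X$. Scaling $y$ gives $\|p(\gamma)\|\le M$, so $f$ is $M$-Lipschitz. $\square$

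## 5. Conclusion

Under the hypotheses of Theorem 2, the linear program of maximizing $\Phi$ subject to (2.1)–(2.3) has a solution, and every solution gives an Asplund decomposition. This is an existence proof: the program is infinite, and Tychonoff's theorem itself rests on a choice principle. It suggests two questions that we have not addressed, the first related to the request in [5] for an iterative construction. (1) Keeping finitely many points of $D$ gives an ordinary linear program. When $T$ is Lipschitz, can one bound the distance from its solutions to an Asplund decomposition? (2) The interior point of the domain was used only to bound the slopes. How far can this hypothesis be weakened in infinite dimensions?
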